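# Single-Index Bandits with Bounded Contexts: A Counting Proof of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Cai determined the minimax regret, up to logarithms, for contextual bandits with single-index rewards, rank-monotone responses, a nondegenerate design and regular decision regions. We give a short, self-contained proof of their upper and lower bounds for bounded contexts and known smoothness $\beta$. With margin parameter $\alpha$, the rate is $n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}\vee 1$. The upper bound is proved for their algorithm, over their class and under their dimension condition, with the confidence level in the bandwidth set by the horizon. The proof conditions on the contexts and takes two finite union bounds: one over the orderings that an index can induce, and one over the windows that a local polynomial can use. It needs no U-process theory and no analysis of the population rank correlation. The lower bound, for $\alpha\beta\le1$ or $\alpha=1\le\beta$ and suitable class constants, comes from an explicit four-point reward law.

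## 1. Introduction

Nonparametric contextual bandits allow flexible rewards, but their regret deteriorates quickly with the dimension of the context. A single-index model avoids this by letting each arm see the context through one unknown direction. The learner must then estimate that direction from data whose distribution its own decisions have changed.

The problem is as follows. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le n$, are i.i.d., with $X_t\in\mathbb R^d$ and
$$g_k(X_t):=\mathbb E[Y_t^{(k)}\mid X_t]=f_k(v_k^\top X_t).$$
In round $t$ a policy sees $X_t$, chooses an arm $\pi_t$ using the past and independent randomization, and observes only $Y_t^{(\pi_t)}$. In terms of the gaps $\Delta_k=\max_jg_j-g_k$, its regret is
$$\mathsf{Reg}(\pi)=\sum_{t\le n}\mathbb E\,\Delta_{\pi_t}(X_t).$$

Ma and Cai [1] combine maximum rank correlation (MRC), local polynomial regression and batched elimination. Their main result, Theorem 5.1 of [1], shows that this policy has the regret of a one-dimensional nonparametric bandit. Their Theorem 5.2 is the matching lower bound. We reprove both.

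### 1.1 Main contribution

The proof has three main ingredients.

- *Index estimation by counting reversed pairs.* A candidate index at distance $\rho\le1$ from the truth reverses some pairs among $N$ observations. Each observation lies in $O(N\rho)$ of these pairs, and together they lower the expected rank criterion by at least a multiple of $N^2\rho^2$. By the bounded differences inequality, the candidate wins with probability at most $e^{-cN\rho^2}$. There are only $N^{O(d)}$ sets of reversed pairs, so one union bound gives consistency and the rate together.

- *Link estimation by counting points near roots.* Most points in a window are far from the roots of any given polynomial. This replaces the usual analysis of the local design matrix. Uniformity in the context follows because at most $N^2$ windows occur.

- *An explicit reward law for the lower bound.* One law on four points realizes every link with values in $[1/5,2/5]$ and has the same concordance function for all of them.

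We obtain the full upper bound of [1], including its polynomial dependence on the number of arms. The power of $\log n$ is slightly smaller when $(1+\alpha)\beta<2\beta+1$. As in those two theorems, contexts are bounded and $\beta$ is known. Remark 2 explains how we read the bandwidth of [1]. We do not treat the extensions in [1] to unknown smoothness or to sub-Gaussian contexts of growing dimension.

### 1.2 Related literature

The MRC estimator is due to Han [2]. Sherman [3] and Fan, Han, Li and Zhou [4] analyze it through the Hoeffding decomposition, with a maximal inequality for the degenerate part and a local analysis of the linear part. Clémençon, Lugosi and Vayatis [5] obtain finite-sample fast rates for ranking from the same decomposition and a moment inequality for degenerate U-processes. The argument of [1] also rests on this decomposition. Our bound on the number of reversed pairs per observation is a sample version of the variance reduction these works exploit. Union bounds over orderings are familiar from noisy sorting [6].

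| Step | Ma and Cai [1] | This paper |
|---|---|---|
| Identifying the index | separation and curvature lemma for the population criterion | a count of reversed pairs |
| Fluctuations of the criterion | Hoeffding decomposition of a U-process | one bounded differences inequality |
| Adaptive sampling | assumptions shown to pass to each induced law | the inequality (2) between measures |

*Table 1. The two arguments. The description of [1] is based on its main text.*

Local polynomial fits are treated as projections in, for example, [7, 8]. Bounding a polynomial from below away from its roots is the classical idea behind the inequalities of Cartan and Remez. Elimination and bump constructions under a margin condition were developed in [9–12].

The algorithm, the assumptions and the idea of the elimination invariant in Lemma 4.1 are those of [1]. So is the plan of the lower bound: change means without changing ranks, using either many bumps or one shifted crossing. Later work on single-index bandits [13–15] concerns other models or algorithms. We know of no other proof of the two theorems.

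### 1.3 Organization

Section 2 states the assumptions. Section 3 gives the regression bounds, and Section 4 applies them to the algorithm. Section 5 states the regret bounds, and Section 6 discusses the limits of the method. All proofs are in Appendix A, and none uses a result of [1].

### 1.4 Notation

Let $n\ge3$, let $p$ be the largest integer strictly below $\beta$, and put
$$b=\beta\wedge1,\qquad \gamma=\frac{(1+\alpha)\beta}{2\beta+1},\qquad D=d+\log^2n,\qquad \Lambda=(\log n)^{1+\frac1{2\beta}}.$$
Norms are Euclidean. We write $\widetilde X$ for $X$ without its first coordinate, and $v\circ A=\{v^\top x:x\in A\}$. A set $I\subseteq\mathbb R$ is *$(c_0,r_0,r_1)$-regular* if $\mathsf{Leb}(I\cap[w-r,w+r])\ge2c_0r$ for all $w\in I$ and $r_1<r\le r_0$.

The positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,L$ and the constants of Section 2. Both $C$ and $1/c$ are at most polynomial in $\kappa:=K/\underline p$, with $\underline p$ from Assumption 2.4.

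## 2. The Class of Single-Index Instances

Let $\mathcal X$ be the support of the context law $P_X$. The indices $v_k$ lie in a known compact set $\mathcal V\subseteq\{u:u_1=1\}$. The links lie in $\mathcal H(\beta,L)$, the class of $p$ times differentiable $f:\mathbb R\to[0,1]$ with
$$|f^{(p)}(w)-f^{(p)}(w')|\le L|w-w'|^{\beta-p},\qquad |f(w)-f(w')|\le L|w-w'|^{b}.$$
Put $W_k=v_k^\top X$, $Q_k(\delta)=\{x\in\mathcal X:\Delta_k(x)\le\delta\}$ and $Q_k=Q_k(0)$. The following conditions are imposed for every arm $k$.

**Assumption 2.1 (Design).**

(a) $\|x\|\le B$ and $|v_k^\top x|\le C_I$ on $\mathcal X$.

(b) Given $\widetilde X$, the first coordinate of $X$ has density at most $C_\mu$.

(c) The set $v_k\circ\mathcal X$ is $(c_0,r_0,0)$-regular, and on it the density of $W_k$ lies in $[\underline\mu,\overline\mu]$.

**Assumption 2.2 (Responses).** The law of $Y^{(k)}$ given $X$ depends only on $W_k$. The residual $\xi=Y^{(k)}-g_k(X)$ satisfies $\mathbb E[e^{\xi^2/C_\xi}\mid X]\le2$. For independent responses $Y,Y'$ of arm $k$ at index values $w\ge w'$ in $v_k\circ\mathcal X$, the concordance $\psi_k(w,w')=\frac12\mathbb E\operatorname{sgn}(Y-Y')$ is nonnegative. It is at least $c_{\mathsf f}(w-w')$ when $w-w'\le r_{\mathsf f}$.

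**Assumption 2.3 (Nondegeneracy).** Under each of $P_X$ and $P_X(\cdot\mid Q_k)$, we have $\operatorname{Cov}(\widetilde X)\succeq c_{\mathsf X}I$, and there is a fixed interval $J$ of length at least $\ell_1$ on which the conditional density of $W_k$ given $\widetilde X$ is almost surely at least $\underline\mu_1$.

**Assumption 2.4 (Decision regions and margin).**

(a) $\mathbb P(X\in Q_k\mid\widetilde X,Y^{(k)})\ge\underline p$.

(b) For $n^{-\beta/(2\beta+1)}\le\delta\le\delta_1$, the set $v_k\circ Q_k(\delta)$ is $(c_0,\,c_{\mathsf m}\delta^{1/\beta},\,c_{\mathsf m}n^{-1/(2\beta+1)})$-regular. On it, the density of $W_k$ given $X\in Q_k(\delta)$ is at least $\underline\mu_{\mathsf m}$.

(c) $\mathbb P(0<\Delta_j(X)\le\delta\text{ for some }j)\le C_\alpha\delta^\alpha$ for $0<\delta\le\delta_0$.

Let $\mathcal P$ be the class of such instances. This is the class of [1, Definition 4.3] with links in $\mathcal H(\beta,L)$. Following Assumption 3.2.2 there, the support of an index means the projection of the corresponding set of contexts.

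**Remark 1 (Dimension).** We have $(d-1)c_{\mathsf X}\le\operatorname{tr}\operatorname{Cov}(\widetilde X)\le B^2$. So the constants of the class bound $d$, in keeping with the fixed-dimensional setting of [1, Sections 2–6]. We use this only through
$$d\log n\le CD.\tag{1}$$

## 3. Single-Index Regression by Counting

Fix an arm and drop its subscript. Let $(X_i,Y_i)_{i\le N}$, with $N\le n$, be i.i.d. from a law $P'$. We assume that $P'$ has the arm's conditional law of $Y$ given $X$, and that its context law satisfies
$$\kappa^{-1}P_X(\cdot\mid Q)\ \le\ P'_X\ \le\ \kappa P_X\tag{2}$$
as measures. Write $W_i=v^\top X_i$ and $\tau=d\log n/N$.

### 3.1 Maximum rank correlation

The MRC estimator $\widehat v$ is any measurable maximizer over $\mathcal V$ of
$$\Gamma(u)=\sum_{i\ne j}\mathbb I\{Y_i>Y_j\}\,\mathbb I\{u^\top X_i>u^\top X_j\}.$$

**Theorem 3.1 (Index error).** *For an instance in $\mathcal P$ and a sampling law satisfying (2), with probability at least $1-2n^{-2}$,*
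$$\|\widehat v-v\|\wedge1\le C\sqrt\tau .$$

### 3.2 Local polynomials with a plugged-in index

For $u\in\mathcal V$, $h>0$ and $x\in\mathcal X$, put $z_i=u^\top(X_i-x)$. The *window* at $x$ is $G=\{i:|z_i|\le h\}$. Let $\widehat q$ minimize $\sum_{i\in G}(Y_i-q(z_i))^2$ over polynomials of degree at most $p$, and set $\widehat g_{u,h}(x)=\widehat q(0)$. Any measurable convention may be used when the minimizer is not unique. Let $c_*=c_0(\underline\mu\wedge\underline\mu_{\mathsf m})/\kappa$.

**Theorem 3.2 (Reward error).** *In the same setting, fix $u\in\mathcal V$ and $h\ge4B\|u-v\|\vee C\tau$, with $C$ large enough. With probability at least $1-2n^{-2}$, every $x\in\mathcal X$ such that*
$$P'\big(|v^\top(X-x)|\le h/2\big)\ge c_*h\tag{3}$$
*satisfies*
$$|\widehat g_{u,h}(x)-g(x)|\le C\Big(h^\beta+\|u-v\|^b+\sqrt{\frac{\log n}{Nh}}\Big).$$

## 4. Online Estimation and Elimination

### 4.1 The batched algorithm

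We recall the policy $\widehat\pi$ of [1, Algorithms 1 and 2]. Let $\epsilon_m=c_\epsilon2^{-m}$. Epoch $m$ has length
$$n_m=\big\lceil C_{\mathcal T}\big(D\epsilon_m^{-2/b}+\Lambda\epsilon_m^{-2-1/\beta}\big)\big\rceil,$$
except that the last epoch, numbered $M$, stops at time $n$. Start from $\mathcal K_0(x)=\{1,\dots,K\}$ and $\widehat g_{k,0}=0$. Epoch $m$ consists of three steps.

1. *Sample.* In each round, pull an arm uniformly from $\mathcal K_{m-1}(X_t)$.

2. *Estimate.* Split the $N$ observations of arm $k$ from this epoch evenly, without regard to their values. Compute $\widehat v$ on one half and $\widehat g_{k,m}=\widehat g_{\widehat v,h}$ on the other, with
$$h=\Big(\frac{\log N}{N}\Big)^{\frac1{2\beta+1}}\vee C_{\mathsf H}\sqrt{\frac DN}.\tag{4}$$
Optionally, exchange the halves and average the two estimates.

3. *Eliminate.* At each context, set
$$\begin{aligned}\mathcal K_{m-1/2}&=\Big\{k\in\mathcal K_{m-1}:\max_{j\in\mathcal K_{m-1}}\widehat g_{j,m-1}-\widehat g_{k,m-1}\le\epsilon_{m-1}/2\Big\},\\ \mathcal K_m&=\Big\{k\in\mathcal K_{m-1/2}:\max_{j\in\mathcal K_{m-1/2}}\widehat g_{j,m}-\widehat g_{k,m}\le\epsilon_m\Big\}.\end{aligned}$$

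We take $0<c_\epsilon\le\delta_1\wedge1$, which includes the range used in [1]. As there, $C_{\mathsf H}$ and then $C_{\mathcal T}$ must exceed thresholds determined by the class. The thresholds are polynomial in $\kappa$.

**Remark 2 (The logarithms in the bandwidth).** Algorithm 1 of [1] is written for offline data and uses one letter for the sample size and the arguments of both logarithms. Theorem 3.5 of [1] identifies the second logarithm as $\log(1/\varepsilon)$, where $\varepsilon$ is the failure probability. In the bandit problem $\varepsilon$ is an inverse power of the horizon, which gives (4). Our proof is unchanged if the first logarithm is also $\log n$. If both are taken to be $\log N$, it still applies for $\beta\ge3/2$ (see Section A.4). We make no claim about that variant for smaller $\beta$.

### 4.2 Accurate epochs

Let $\mathcal A_1(x)=\{1,\dots,K\}$, and let $\mathcal A_m(x)=\{k:\Delta_k(x)\le\frac32\epsilon_m\}$ for $m\ge2$. Call epoch $m$ *accurate* if
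$$|\widehat g_{k,m}(x)-g_k(x)|\le\epsilon_m/16\qquad\text{for all }x\in\mathcal X\text{ and }k\in\mathcal A_m(x).$$

**Lemma 4.1 (Elimination).** *If all epochs before $m$ are accurate, then at every $x\in\mathcal X$,*
$$\mathcal A_{m+1}\subseteq\mathcal K_{m-1/2}\subseteq\mathcal A_m\subseteq\mathcal K_{m-1}.\tag{5}$$
*If also $m\ge2$, every arm in $\mathcal K_{m-1}$ has gap at most $\frac94\epsilon_m$.*

The last inclusion in (5) says that each arm is sampled wherever its reward must be estimated. This yields (2) and (3), and hence the next lemma.

**Lemma 4.2 (One epoch).** *Consider an instance in $\mathcal P$, the tuning above, and $m<M$. Given any history in which all earlier epochs are accurate, epoch $m$ is accurate with probability at least $1-9Kn^{-2}$.*

## 5. Minimax Rates for the Regret

### 5.1 Upper bound

**Theorem 5.1 (Upper bound).** *Suppose $d\lesssim n^{\frac{1\wedge(2\beta-1)}{2\beta+1}}$. The policy of Section 4.1 satisfies*
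$$\sup_{\mathcal P}\mathsf{Reg}(\widehat\pi)\le C\Phi_n+C(d+\log^2n)\log n,\qquad \Phi_n=\begin{cases}(\log n)^{\frac{1+\alpha}2}\,n^{1-\gamma},&\gamma<1,\\[2pt](\log n)^{2+\frac1{2\beta}},&\gamma\ge1.\end{cases}$$
*Here $C$ depends only on $\alpha,\beta,L$, the constants of the class and of the tuning, and the constant in the dimension condition. Its dependence on $K$ is polynomial in $K/\underline p$.*

Theorem 5.1 of [1] has $(\log n)^{\iota_1}(n^{1-\gamma}\vee1)$ in place of $\Phi_n$. For $\gamma<1$,
$$\iota_1=\gamma+\frac1{2\beta}>\gamma+\frac\gamma{2\beta}=\frac{1+\alpha}2.$$
For $\gamma\ge1$, $\iota_1=\gamma+1+\frac1{2\beta}\ge2+\frac1{2\beta}$. So that theorem follows in both cases.

### 5.2 Lower bound

**Theorem 5.2 (Lower bound).** *Suppose $\alpha\beta\le1$ or $\alpha=1\le\beta$. Given $K\ge2$, $d$, $L>0$ and $\mathcal V\neq\emptyset$, the remaining constants of $\mathcal P$ can be chosen independently of $n$ so that*
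$$\inf_\pi\sup_{\mathcal P}\mathsf{Reg}(\pi)\ge c\,n^{1-\gamma},$$
*where $c>0$ depends only on $\alpha,\beta,L$.*

In this range $\gamma<1$, so this is the bound of [1, Theorem 5.2]. It persists when the constants of the class are relaxed. Some proviso on those constants is implicit in any such lower bound, since incompatible constants make $\mathcal P$ empty.

## 6. Discussion

The union bound over orderings costs $d\log n$. By (1), the algorithm of [1] already allows for this cost, which is why the regret bound needs no finer tool.

The method has two limits. Theorem 3.1 does not recover the logarithm-free index rate at constant confidence in [1, Theorem 3.5]. Also, (1) is unavailable for sub-Gaussian contexts of growing dimension. It would be interesting to find an equally short argument that replaces $d\log n$ by $d+\log n$.

## Appendix A. Proofs

### A.1 Standard tools and one event for the design

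The upper bound uses four standard facts.

**(F1)** *Sauer's lemma* [16]. Half-spaces of $\mathbb R^d$, open or closed, cut at most $(j+1)^{d+1}$ subsets out of $j$ points.

**(F2)** *Relative deviations* (Vapnik and Chervonenkis; see [17, Section 3]). Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Suppose a class of sets cuts at most $S$ subsets out of any $2N$ points, and put $t=\log(4S/\delta)/N$. With probability at least $1-2\delta$, every set $A$ in the class satisfies
$$|P(A)-P_N(A)|\le2\sqrt{t\,(P(A)\vee P_N(A))}.$$

**(F3)** *Bounded differences* [18]. If changing one of $N$ independent arguments changes $T$ by at most $s$, then $\mathbb P(T\le\mathbb ET-y)\le e^{-2y^2/(Ns^2)}$ for $y>0$.

**(F4)** *Sub-Gaussian sums* [19, Theorem 2.6.3]. If the $\xi_i$ are independent and centered with $\mathbb Ee^{\xi_i^2/C_\xi}\le2$, and $\|a\|=1$, then $\mathbb P(|\sum_i a_i\xi_i|>y)\le2e^{-cy^2}$.

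Apply (F2) to intersections of at most three half-spaces, with $S=(2N+1)^{3(d+1)}$ and $\delta=n^{-2}/2$, and use $2\sqrt{ty}\le y/2+2t$. With probability at least $1-n^{-2}$, every such intersection $A$ satisfies
$$N\big(\tfrac12P'_X(A)-C\tau\big)\le\#\{i:X_i\in A\}\le N\big(2P'_X(A)+C\tau\big).\tag{6}$$
Every $u\in\mathcal V$ has $u_1=1$. By Assumption 2.1(b) and (2), $u^\top X$ therefore has density at most $\kappa C_\mu$ under $P'$. So (6) implies
$$\#\{i:|u^\top X_i-z|\le r\}\le CN(r+\tau)\qquad(u\in\mathcal V,\ z\in\mathbb R,\ r>0).\tag{7}$$

In Sections A.2 and A.3 we condition on a design satisfying (6). We may assume that the $W_i$ are distinct, as this holds almost surely. The responses remain independent under the conditioning.

### A.2 Proof of Theorem 3.1

For $u\in\mathcal V$, define the reversed pairs and their score by
$$E_u=\{(i,j):W_i>W_j,\ u^\top X_i<u^\top X_j\},\qquad T(u)=\sum_{(i,j)\in E_u}\operatorname{sgn}(Y_i-Y_j).$$
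A reversed pair contributes $\operatorname{sgn}(Y_i-Y_j)$ to $\Gamma(v)-\Gamma(u)$. A pair tied by $u$ contributes a nonnegative amount, and all other pairs contribute zero. Hence
$$T(\widehat v)\le\Gamma(v)-\Gamma(\widehat v)\le0.$$

Fix $u$ with $\rho:=\|u-v\|\wedge1\ge C_1\sqrt\tau$, where $C_1\ge1$ is a large constant. Then $\tau\le\rho/C_1^2$. We show that $T(u)\le0$ is very unlikely.

*Step 1: each observation lies in few reversed pairs.* If $(i,j)\in E_u$, then
$$0<W_i-W_j<(v-u)^\top(X_i-X_j)\le2B\|u-v\|.$$
By (7), and by the trivial bound $N$, each observation lies in at most $CN\rho$ reversed pairs. So changing one response changes $T(u)$ by at most $CN\rho$.

*Step 2: the expected score is large.* Let $\theta=(u-v)/\|u-v\|$ and $Z(x)=\theta^\top x-\mathbb E[\theta^\top X\mid Q]$. Since $\theta_1=0$, $Z$ is a function of $\widetilde x$. Under $P_X(\cdot\mid Q)$ it is centered, bounded by $2B$, and has variance at least $c_{\mathsf X}$. With $a=c_{\mathsf X}/(8B)$, for either sign,
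$$2a\le\tfrac12\,\mathbb E\big[|Z|\mid Q\big]=\mathbb E[(\pm Z)_+\mid Q]\le a+2B\,\mathbb P(\pm Z\ge a\mid Q).$$
Thus $\mathbb P(\pm Z\ge a\mid Q)\ge a/(2B)$. Let $J$ be the interval that Assumption 2.3 provides for $P_X(\cdot\mid Q)$. By (2), every interval $I\subseteq J$ satisfies
$$P'(W\in I,\ \pm Z\ge a)\ge c\,\mathsf{Leb}(I).\tag{8}$$

Put $s=\frac13\rho\min(a,r_{\mathsf f},\ell_1)$. The interval $J$ contains at least $\ell_1/(6s)$ non-overlapping blocks of length $3s$. In each block, consider

- the indices $i$ with $W_i$ in the right third and $Z(X_i)\le-a$;
- the indices $j$ with $W_j$ in the left third and $Z(X_j)\ge a$.

By (6) and (8), each group has at least $cN\rho$ members once $C_1$ is large. Every such pair satisfies
$$s\le W_i-W_j\le3s\le r_{\mathsf f},\qquad u^\top(X_i-X_j)\le3s-2a\rho<0.$$
So the pair is reversed and contributes at least $2c_{\mathsf f}s$ to $\mathbb ET(u)$. By Assumption 2.2, all other reversed pairs contribute nonnegative amounts. Therefore
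$$\mathbb ET(u)\ge\frac{\ell_1}{6s}\,(cN\rho)^2\,2c_{\mathsf f}s\ge cN^2\rho^2.$$

*Step 3: union bound.* By Steps 1 and 2 and (F3),
$$\mathbb P(T(u)\le0)\le e^{-cN\rho^2}\le n^{-cC_1^2d},$$
where $c$ does not depend on $C_1$. The score $T(u)$ depends on $u$ only through $E_u$, and $E_u$ is cut out of the $\binom N2$ differences $X_i-X_j$ by a half-space. By (F1), at most $n^{4d}$ sets $E_u$ occur.

For large $C_1$, with conditional probability at least $1-n^{-2}$, we thus have $T(u)>0$ for all $u$ with $\|u-v\|\wedge1\ge C_1\sqrt\tau$. No such $u$ can be $\widehat v$. ∎

### A.3 Proof of Theorem 3.2

Let $x$ satisfy (3). Since $|z_i-v^\top(X_i-x)|\le2B\|u-v\|\le h/2$ and $h\ge C\tau$, (6) gives $|G|\ge c_*Nh/4$.

*Step 1: the values of a polynomial on the window control its value at $0$.* Let $q\ne0$ have degree at most $p$. By (7), at most $pCN(\eta h+\tau)$ of the $z_i$ lie within $\eta h$ of a complex root of $q$. This is at most $|G|/2$ when $\eta$ is a small constant and the constant in $h\ge C\tau$ is large.

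For every other $i\in G$ we have $q(z_i)\ne0$, and each root $\zeta$ satisfies
$$|\zeta|\le|z_i-\zeta|+h\le(1+1/\eta)|z_i-\zeta|.$$
Multiplying over the roots gives $|q(0)|\le(1+1/\eta)^p|q(z_i)|$. So the least squares fit is unique, and
$$q(0)^2\le\frac C{|G|}\sum_{i\in G}q(z_i)^2\qquad\text{whenever }\deg q\le p.\tag{9}$$

*Step 2: bias.* Let $q_0$ be the Taylor polynomial of degree $p$ of $z\mapsto f(v^\top x+z)$ at $0$. Then $q_0(0)=g(x)$. For $i\in G$, write $Y_i=q_0(z_i)+e_i+\xi_i$, where
$$|e_i|\le|f(W_i)-f(v^\top x+z_i)|+Lh^\beta\le L(2B\|u-v\|)^b+Lh^\beta.$$
Let $\Pi_G$ be the orthogonal projection of $\mathbb R^G$ onto $\{(q(u^\top X_i))_{i\in G}:\deg q\le p\}$. Translation preserves degree, so the values of $\widehat q-q_0$ at the $z_i$ form the vector $\Pi_G(e+\xi)$. By (9),
$$|\widehat g_{u,h}(x)-g(x)|\le C\Big(\max_{i\in G}|e_i|+\frac{\|\Pi_G\xi\|}{\sqrt{|G|}}\Big).$$

*Step 3: noise.* The projection $\Pi_G$ depends on $x$ only through $G$. A nonempty window is determined by its smallest and largest value of $u^\top X_i$, so at most $N^2$ occur. Choose an orthonormal basis for the range of each $\Pi_G$, and apply (F4) to these at most $(p+1)n^2$ vectors. With conditional probability at least $1-n^{-2}$, we get $\|\Pi_G\xi\|\le C\sqrt{\log n}$ for all windows. Together with $|G|\ge c_*Nh/4$, this proves the theorem. ∎

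### A.4 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For $m=1$, the last three sets in (5) contain all arms. Suppose (5) holds for $m$ and epoch $m$ is accurate. Within any subset of $\mathcal A_m$ that contains an optimal arm, the gaps computed from $\widehat g_{\cdot,m}$ differ from the true gaps by at most $\epsilon_m/8$.

Apply this to $\mathcal K_{m-1/2}$ with threshold $\epsilon_m$. Then $\mathcal K_m$ contains $\mathcal A_{m+1}=\{k:\Delta_k\le\frac34\epsilon_m\}$, and its arms have gap at most $\frac98\epsilon_m=\frac94\epsilon_{m+1}$.

Apply it next to $\mathcal K_m$ with threshold $\epsilon_m/2$. Then $\mathcal K_{m+1/2}$ contains $\mathcal A_{m+2}=\{k:\Delta_k\le\frac38\epsilon_m\}$. Its arms have gap at most $\frac58\epsilon_m$, so they lie in $\mathcal A_{m+1}$. ∎

**Proof of Lemma 4.2.** Fix the history and an arm $k$. Write $\epsilon=\epsilon_m$ and $R=\{x\in\mathcal X:k\in\mathcal A_m(x)\}$, so that $R\supseteq Q_k$.

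*Step 1: the sampling law.* Let $w(x)\le1$ be the probability of pulling arm $k$ at $x$. By (5), $w\ge1/K$ on $R$. By Assumption 2.4(a), $P_X(Q_k)\ge\underline p$, so $\mathbb Ew(X)\ge1/\kappa$. By (F3), the number of pulls satisfies $N\ge n_m/(2\kappa)$, except with probability $e^{-n_m/(2\kappa^2)}\le n^{-2}$.

Given the rounds in which arm $k$ is pulled, its observations are i.i.d. The conditional law of the response is unchanged, and $dP'_X=w\,dP_X/\mathbb Ew(X)$. Hence
$$\kappa^{-1}P_X(\cdot\mid S)\le P'_X\le\kappa P_X\qquad\text{for }S=Q_k\text{ and for }S=R.\tag{10}$$
In particular, (2) holds.

*Step 2: the parameters.* From $N\ge n_m/(2\kappa)$,
$$\frac DN\le\frac{2\kappa}{C_{\mathcal T}}\,\epsilon^{2/b},\qquad\frac\Lambda N\le\frac{2\kappa}{C_{\mathcal T}}\,\epsilon^{2+1/\beta}.$$
Let $\sigma$ be a small constant. For large $C_{\mathcal T}$ we have $\log N>1\vee(2c_{\mathsf m})^{2\beta+1}$. Using (1), (4) and $\log N\le\Lambda$, we also have
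$$h\le\sigma\epsilon^{1/\beta},\qquad\tau^{b/2}\le\sigma\epsilon,\qquad\frac{\log n}{Nh}\le\Big(\frac\Lambda N\Big)^{\frac{2\beta}{2\beta+1}}\le\sigma^2\epsilon^2.\tag{11}$$

*Step 3: condition (3) holds on $R$.* If $m=1$, then $R=\mathcal X$ and $h/2\le r_0$. Assumption 2.1(c) and (10) give (3).

If $m\ge2$, then $R=Q_k(\delta)$ with $\delta=\frac32\epsilon\le\delta_1$. We have $\delta\ge n^{-\beta/(2\beta+1)}$, because $n\ge n_m\ge\epsilon^{-2-1/\beta}$. By Step 2 and $N\le n$,
$$c_{\mathsf m}n^{-1/(2\beta+1)}<h/2\le c_{\mathsf m}\delta^{1/\beta}.$$
Assumption 2.4(b) and (10) give (3).

*Step 4: conclusion.* Each half of the sample has at least $N/3$ points. Since $\tau$ is small, Theorem 3.1 on the first half gives $\|\widehat v-v\|\le C\sqrt\tau$. By (1) and (4), $h\ge cC_{\mathsf H}\sqrt\tau$. So for large $C_{\mathsf H}$, Theorem 3.2 applies to the second half with $u=\widehat v$, conditionally on the first.

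By (11), the error on $R$ is at most $C(\sigma^\beta+\sigma)\epsilon\le\epsilon/16$. The same holds with the halves exchanged, and hence for the average. The total failure probability is at most $9n^{-2}$ per arm. ∎

The second entry of (4) served only to make $h/\sqrt\tau$ a large constant. For $\beta\ge3/2$ the first entry already does this, since $Nh^2\ge\sqrt N\ge\sqrt{C_{\mathcal T}/(2\kappa)}\,\log n$ and $d\le C$. This justifies the variant mentioned in Remark 2.

### A.5 Proof of Theorem 5.1

Constants may now depend on the tuning and on the constant in the dimension condition. By Lemma 4.2 and $M\le n$, all epochs before $M$ are accurate, except with probability $9K/n$. Gaps are at most $1$, so the exceptional event contributes at most $9K$ to the regret.

Outside this event, an arm pulled in epoch $m$ has gap at most $C\epsilon_m$. This is Lemma 4.1 for $m\ge2$, and it is trivial for $m=1$. Assumption 2.4(c) extends to all $\delta>0$ with constant $C_\alpha\vee\delta_0^{-\alpha}$. So each round $t$ of epoch $m$ contributes at most $C\epsilon_m^{1+\alpha}$.

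For such a round, summing the geometric series gives
$$t\le n_1+\dots+n_m\le C\big(D\epsilon_m^{-2/b}+\Lambda\epsilon_m^{-2-1/\beta}\big).$$
Solve for $\epsilon_m$ and use $\epsilon_m\le1$. With $\gamma'=b(1+\alpha)/2$, we obtain
$$\mathsf{Reg}(\widehat\pi)\le9K+C\sum_{t\le n}\Big(1\wedge\frac\Lambda t\Big)^{\gamma}+C\sum_{t\le n}\Big(1\wedge\frac Dt\Big)^{\gamma'}.$$

A sum $\sum_{t\le n}(1\wedge y/t)^a$ is at most $n(y/n)^a/(1-a)$ if $a<1$, and at most $2y\log n$ if $a\ge1$. Since $\Lambda^\gamma=(\log n)^{(1+\alpha)/2}$, the first sum is at most $C\Phi_n$. If $\gamma'\ge1$, the second sum is at most $2D\log n$.

It remains to treat $\gamma'<1$. The dimension condition says exactly that $(d/n)^{b/2}\le Cn^{-\beta/(2\beta+1)}$. It follows that
$$(D/n)^{b/2}\le C\sqrt{\log n}\;n^{-\frac\beta{2\beta+1}}=C(\Lambda/n)^{\frac\beta{2\beta+1}}.$$
For $\beta\le\frac12$ this uses $D\le2d\log^2n$. For $\beta>\frac12$, the term $\log^2n$ is absorbed because $b/2>\beta/(2\beta+1)$. The second sum is therefore at most $Cn(\Lambda/n)^\gamma\le C\Phi_n$, where for $\gamma\ge1$ we used $\Lambda\le Cn$. ∎

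### A.6 Proof of Theorem 5.2

In this proof $c,C$ depend only on $\alpha,\beta,L$.

*Step 1: contexts and responses.* Give all arms the same index $v\in\mathcal V$. Let $W$ be uniform on $[0,1]$, and let $\widetilde X$ be independent and uniform on $[-1,1]^{d-1}$. Define the first coordinate of $X$ by $v^\top X=W$. Assumption 2.1 then holds.

Put $\eta(w)=(1+w)/60$. For a link $f$ with values in $[\frac15,\frac25]$, let the response at $W=w$ have the following law, independently across arms.

| Value | $-1$ | $0$ | $2$ | $3$ |
|---|---|---|---|---|
| Probability | $f-3\eta$ | $1-2f+5\eta$ | $f-3\eta$ | $\eta$ |

The mean is $f(w)$. The four probabilities are at least $\frac1{10},\frac15,\frac1{10},\frac1{60}$, respectively.

Exchanging $-1$ and $2$ preserves this law and reverses the order of the three lower values. So only pairs involving the value $3$ contribute to the concordance, and
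$$2\psi(w,w')=\eta(w)(1-\eta(w'))-\eta(w')(1-\eta(w))=\frac{w-w'}{60}.$$
Thus Assumption 2.2 holds whatever $f$ is. The Kullback–Leibler divergence between the laws for two links $f,\bar f$ is at most their $\chi^2$ divergence, which is at most $40(f(w)-\bar f(w))^2$.

*Step 2: links.* Let $h=\frac18n^{-1/(2\beta+1)}$ and $\varphi(z)=(1-z^2)_+^\beta$. For $\omega\in\{\pm1\}^\nu$, take $f_k=\frac3{10}$ for $k\ge2$ and $f_1=\frac3{10}+F_\omega$, where
$$F_\omega(w)=\lambda\sin\big(w-\tfrac12\big)+ah^\beta\sum_{j=1}^\nu\omega_j\,\varphi\Big(\frac{w-w_j}h\Big).$$

- Case I ($\alpha\beta\le1$). Take $\lambda=0$, $\nu=\lceil h^{\alpha\beta-1}/8\rceil$ and $w_j=\frac14+(2j-1)h$. Then $\frac18h^{\alpha\beta}\le\nu h\le\frac14\wedge2h^{\alpha\beta}$.
- Case II ($\alpha=1\le\beta$). Take $\lambda>0$, $\nu=1$ and $w_1=\frac12$.

In both cases the bumps have non-overlapping supports in $[\frac14,\frac34]$. The derivative $\varphi^{(p)}$ is $(1-z^2)_+^{\beta-p}$ times a polynomial, so it is $(\beta-p)$-Hölder. Also, $\varphi$ is Lipschitz when $\beta\ge1$. Adding bumps with non-overlapping supports at most doubles a Hölder constant. Hence $f_1\in\mathcal H(\beta,L)$ and $|F_\omega|\le\frac1{10}$ for small constants $a,\lambda\le\frac1{20}$. In Case II, take $a$ so small relative to $\lambda$ that $F_\omega$ increases on $[0,1]$ with slope at least $\lambda/2$.

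*Step 3: membership in $\mathcal P$.* The event $X\in Q_k$ depends only on $W$. It contains $\{W\ge\frac34\}$ for $k=1$ and $\{W\le\frac14\}$ for $k\ge2$. This gives Assumption 2.3, and Assumption 2.4(a) with $\underline p=\frac1{240}$.

For $\delta\ge n^{-\beta/(2\beta+1)}$, the set $v\circ Q_k(\delta)$ is an interval of length at least $\frac14$. In Case I it is $[0,1]$, because $|F_\omega|\le\delta$. In Case II it is an interval by monotonicity. This gives Assumption 2.4(b), with $c_0=\frac12$, $c_{\mathsf m}=\frac14$ and $\delta_1=\underline\mu_{\mathsf m}=1$.

Every nonzero gap equals $|F_\omega(W)|$. In Case II, $\mathbb P(|F_\omega(W)|\le\delta)\le4\delta/\lambda$. In Case I, $\mathsf{Leb}\{0<\varphi\le y\}\le2(1\wedge y^{1/\beta})\le2y^\alpha$, so
$$\mathbb P(0<|F_\omega(W)|\le\delta)\le2\nu h\Big(\frac\delta{ah^\beta}\Big)^\alpha\le4a^{-\alpha}\delta^\alpha.$$
This gives Assumption 2.4(c).

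*Step 4: Assouad's argument.* Let $a'=\frac a2(\frac34)^\beta$ and $S_j=[w_j-r,w_j+r]$, with $r=h/2$ in Case I and $r=a'h^\beta\le h/2$ in Case II. These intervals are disjoint, and
$$\omega_jF_\omega\ge a'h^\beta\ \text{ on }S_j,\qquad\sum_j\mathsf{Leb}(S_j)\ge ch^{\alpha\beta}.$$

Fix a policy, and let $\omega,\omega'$ differ only in coordinate $j$. By the chain rule, the divergence between the two laws of the history before any round $t$ is at most
$$n\cdot2h\cdot40(2ah^\beta)^2\le40a^2\le\tfrac12.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $\frac12$.

The context $X_t$ is independent of the history and has the same law in all instances. Given $W_t\in S_j$, the decision whether to pull arm 1 is therefore a randomized test of $\omega_j$, and its two error probabilities sum to at least $\frac12$. Each error costs at least $a'h^\beta$. Averaging over $\omega$ and summing over $t$ and $j$ gives
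$$\max_\omega\mathsf{Reg}(\pi)\ge\frac n4\,a'h^\beta\sum_j\mathsf{Leb}(S_j)\ge cnh^{(1+\alpha)\beta}\ge cn^{1-\gamma}.\qquad∎$$
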